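# On the Alphabet Size in Learning Tree Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the number of observations needed to learn the structure of a tree graphical model on $p$ variables with $k$ values each. To find a tree with Kullback–Leibler loss at most $\epsilon$, a sample of size
$$\min\{(pk/\epsilon)^{4/3},\ pk^{3/2}/\epsilon\}$$
is necessary and sufficient. No positivity or edge-strength condition is imposed, and the estimate is computable in polynomial time. The same estimate has the optimal rate for exact recovery. At fixed accuracy the cost grows as $k^{4/3}$, whereas the Chow–Liu algorithm has loss of order at least $pk^2/n$ and a general conditional independence test needs $k^{7/4}$ observations. The method compares two candidate predictors of a variable by a proper score, after training both on the same number of observations.

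## 1 Introduction

In this paper we find the sample complexity of learning a discrete tree structure as a joint function of the number of variables, the accuracy and the alphabet size.

Let $(X_1,\dots,X_p)$ have distribution $P$ on $\{1,\dots,k\}^p$, where $p\ge3$ and $k\ge2$. Suppose $P$ is Markov with respect to an unknown spanning tree $T^*$. For a pair $e=\{a,b\}$, write $I(e)=I(X_a;X_b)$ for the mutual information. Chow and Liu (1968) showed that the loss from using a tree $T$ is
$$
L(T):=\min_{Q\text{ Markov on }T}\mathrm{KL}(P\,\|\,Q)=\sum_{e\in T^*}I(e)-\sum_{e\in T}I(e). \tag{1}
$$
We wish to choose, from independent observations, a tree with $L(T)\le\epsilon$.

The standard estimate is the maximum spanning tree of the empirical mutual informations. Its error exponent was derived by Tan et al. (2011), and Daskalakis and Pan (2021) proved it sample-optimal for learning binary tree distributions in total variation. For general alphabets, Bhattacharyya et al. (2023) showed that it attains $L\le\epsilon$ with $\tilde O(pk^3/\epsilon)$ observations. They also proved a lower bound of order $p\log p/\epsilon$ for binary variables. This settles the dependence on $p$ and $\epsilon$ for fixed $k$, and leaves open the dependence on $k$.

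Several approaches reduce that dependence. Jiao, Han and Weissman (2016) substitute minimax estimates of mutual information, which need about $k^2/\log k$ observations. Bhattacharyya et al. (2024) obtain quadratic dependence on $k$ for learning the distribution, matching the number of parameters per edge. One can also use conditional independence tests, whose connection with optimal structure learning is studied by Gao, Wang and Aragam (2025). For three $k$-valued variables at constant separation, such a test needs $\Theta(k^{7/4})$ observations (Canonne et al., 2018). See Seyfried, Sen and Tomamichel (2025) for separation in conditional mutual information.

We show that the minimax loss from $n$ observations is, up to logarithms,
$$
p\,\min(1,\rho_n),\qquad \rho_n=\min\Big\{\frac{k}{n^{3/4}},\ \frac{k^{3/2}}{n}\Big\}. \tag{2}
$$
Thus the structure can be learned with polynomially fewer observations than are needed to estimate one edge weight, or to carry out one unrestricted conditional independence test.

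Our estimate has two steps. The first decides which of two variables is a sufficient predictor for a third, without estimating how informative either one is. These decisions need not be transitive, so they do not supply weights for a spanning tree algorithm. The second step turns them into a tree while preventing their errors from accumulating.

Section 2 reduces the problem to comparisons of predictors. Sections 3 and 4 develop the two steps at the population and sample levels. Section 5 gives the upper and lower bounds, and Section 6 discusses what remains open. All proofs follow in the Supplementary Material. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Tree graphical model

We say that node $l$ *lies between* $a$ and $b$ if it is an interior vertex of the path joining them in $T^*$. In that case $X_a\perp\!\!\!\perp X_b\mid X_l$. For exact recovery we use the gap
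$$
g(P)=\min\{I(X_a;X_b\mid X_l):\ \{a,b\}\in T^*,\ l\notin\{a,b\}\}.
$$
Our bound on $L$ requires no assumption on this gap.

**Definition 1.** A *separation system* $\Pi$ consists of a partition $\Pi_l$ of $\{1,\dots,p\}\setminus\{l\}$ for each node $l$. We write $a\,|_l\,b$ if $a$ and $b$ are in different blocks of $\Pi_l$. The system is *$\gamma$-accurate* if

1. $a\,|_l\,b$ whenever $l$ lies between $a$ and $b$;
2. $a\,|_l\,b$ implies $I(X_a;X_b\mid X_l)\le\gamma$.

Although the second condition concerns all triples, it is enough to make correct decisions on triples that form a Markov chain.

**Proposition 2.** *Let $\mathcal R$ be a set of ordered triples of distinct nodes such that*

*(a) $(a,b,l)\notin\mathcal R$ whenever $l$ lies between $a$ and $b$;*

*(b) $(a,b,l)\in\mathcal R$ whenever $b$ lies between $a$ and $l$ and $I(X_a;X_b\mid X_l)>\gamma$.*

*Let $\Pi_l$ consist of the connected components of the graph with edges $\{a,b\}$, $(a,b,l)\in\mathcal R$. Then $\Pi$ is $\gamma$-accurate.*

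In (a), $X_l$ carries all the information in $(X_b,X_l)$ about $X_a$. In (b), $X_b$ does. We therefore only need to tell which of two predictors is sufficient, given that one of them is.

## 3 Estimation: population-level development

### 3.1 Step 1: Comparison of two predictors

Let $\varphi(v)=\sum_{i\ge1}\{i^{-1}-(i+v)^{-1}\}$ for $v\ge0$, so that $\varphi(j)=1+\dots+1/j$ at the integers. For a probability vector $q$ on $\{1,\dots,k\}$ and an integer $s\ge2$, define the score
$$
\ell_s(x,q)=E\,\varphi\{\mathrm{Bin}(s-1,q(x))\}+\frac1s\sum_{u=1}^k\big[1-\{1-q(u)\}^s\big].
$$
The sum over $u$ is the expected number of distinct values in $s$ draws from $q$. Hence $\ell_s$ has an unbiased estimate based on $s$ draws. Put
$$
V_s(q,r)=\sum_x\frac{\{q(x)-r(x)\}^2}{s^{-1}+q(x)+r(x)}.
$$

**Proposition 3.** *For all probability vectors $q$ and $r$,*
$$\sum_xq(x)\{\ell_s(x,q)-\ell_s(x,r)\}\ge V_s(q,r)/4.$$

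Suppose $X\perp\!\!\!\perp Z\mid Y$. Given $(Y,Z)=(y,z)$, the law of $X$ given $y$ then has at least as large an expected score as the law of $X$ given $z$. This remains true when $s$ depends on $(y,z)$, provided both predictors use the same $s$. That freedom lets us handle arbitrary marginal distributions.

Proper scores that are evaluated without bias from samples appear in Ferro (2014) and Kimpara, Frongillo and Waggoner (2023). Up to a constant, the first term of $\ell_s$ is the truncated logarithmic series used for entropy estimation by Zhang (2012).

### 3.2 Step 2: Construction of the tree

Let $\mathcal E$ be the set of all $M=\binom p2$ pairs of nodes. Given $\Pi$, form a directed graph with vertex set $\mathcal E$ by drawing arcs from $\{a,b\}$ to $\{a,l\}$ and to $\{b,l\}$ whenever $a\,|_l\,b$. Let $d(e,f)$ be half the length of a shortest directed path from $e$ to $f$, rounded up, or $\infty$ if there is no path. For spanning trees, let
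$$
W(T,T')=\min_{\sigma}\sum_{e\in T}d\{e,\sigma(e)\},
$$
where $\sigma$ ranges over bijections from $T$ to $T'$. Both $d$ and $W$ satisfy the triangle inequality, but they need not be symmetric.

The *greedy tree* of a linear order $\preceq$ on $\mathcal E$ is obtained by scanning the pairs from first to last and keeping each one that creates no cycle. Define
$$
\mathrm{cost}(e)=\max\{d(e,f):\ f\preceq e,\ d(f,e)\le1\}.
$$

**Proposition 4.** *Suppose $\Pi$ is $\gamma$-accurate, with $\gamma>0$.*

*(i) Every spanning tree satisfies $L(T)\le2\gamma W(T^*,T)$ and $W(T,T^*)\le p-1$.*

*(ii) The greedy tree $T$ of any order satisfies $W(T^*,T)\le\sum_{e\in T^*}\mathrm{cost}(e)$.*

*(iii) If $g(P)>\gamma$ and $W(T^*,T)<\infty$, then $T=T^*$.*

The cost does not involve $T^*$. It thus suffices to construct a random order in which every pair has small expected cost.

## 4 Estimation: sample-level implementation

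### 4.1 Implementation of step 1

Take $3n$ observations and split them into three parts of size $n$. Fix three of the variables and call them $X,Y,Z$. Let $A_y$ be the list of $X$-values in the first part that have $Y=y$. Let $B_z$ be the list of $X$-values in the second part that have $Z=z$. Set $s(y,z)=\min(|A_y|,|B_z|)$.

For a list $A$ of length at least $s\ge2$, define
$$
\hat\ell_s(x,A)=\operatorname*{avg}_{|J|=s-1}\varphi\{N_x(J)\}+\frac1s\operatorname*{avg}_{|J|=s}\#\{u:N_u(J)>0\}.
$$
Here $J$ ranges over sets of positions in $A$, and $N_x(J)$ counts the occurrences of $x$ in those positions. Both averages are explicit hypergeometric sums. Our statistic is
$$
S(X;Y,Z)=\sum_{(x,y,z)}\big\{\hat\ell_{s(y,z)}(x,A_y)-\hat\ell_{s(y,z)}(x,B_z)\big\},
$$
where the sum runs over the observations in the third part with $s(y,z)\ge2$. Put $(a,b,l)$ in $\mathcal R$ if $S(X_a;X_b,X_l)>\tau$, and form $\Pi$ as in Proposition 2.

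### 4.2 Implementation of step 2

We order a set $\mathcal F\subseteq\mathcal E$ recursively, starting from $\mathcal F=\mathcal E$. Choose $u,v\in\mathcal F$ to maximize $D=d(u,v)$.

1. If $D\le2\log(M+1)$, order $\mathcal F$ arbitrarily.
2. If $D=\infty$, place $\{f\in\mathcal F:d(u,f)<\infty\}$ before the rest, and recurse on both groups.
3. Otherwise let $h=\lfloor(D-1)/2\rfloor$. Let $\omega$ be one of the functions $d(u,\cdot)$ and $d(\cdot,v)$ for which $\{\omega\le h\}$ contains at most half of $\mathcal F$. One exists because the two sets are disjoint. Draw $R\in\{0,\dots,h\}$ with $\Pr(R=j)\propto(M+1)^{-j/(h+1)}$. Place the ball $\{f\in\mathcal F:\omega(f)\le R\}$ first if $\omega=d(u,\cdot)$, and last otherwise. Recurse on both groups.

This adapts the ball-growing technique of Seymour (1995) and Bartal (1996), in the randomized directed form of Bernstein, Nanongkai and Wulff-Nilsen (2022).

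Generate $\lceil\log_2(2/\delta)\rceil$ independent orders, with greedy trees $T_1,T_2,\dots$. The estimate $\hat T$ is a tree $T_j$ that minimizes $\max_iW(T_i,T_j)$. Computing $W$ is an assignment problem, so the whole procedure takes time polynomial in $n,p,k$ and $\log(1/\delta)$.

### 4.3 Tuning

For a failure probability $\delta\in(0,1/2]$, set
$$
\Lambda=\lceil4\log(npk/\delta)\rceil,\qquad\kappa=\min(\sqrt n,k),\qquad\tau=C_1\Lambda^6\kappa,
$$
where $C_1$ is a sufficiently large absolute constant. None of these quantities depends on $P$. Note that $\rho_n=k\sqrt\kappa/n$.

## 5 Convergence theory

### 5.1 Overview

The statistic $S$ is a difference of two sums, each of which can fluctuate on the scale $\sqrt n$. Under a Markov chain these fluctuations partly cancel. Up to logarithms, what remains is of order $\kappa$ plus the square root of the mean of $S$. A small conditional information $\gamma$ produces a mean of at least about $n^2\gamma^2/k^2$, and equating this with $\kappa$ gives $\gamma=\rho_n$. The following results make this precise.

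### 5.2 Convergence rates of the two steps

**Theorem 5.** *There is an absolute constant $C_2$ such that the following holds with $\gamma_n=C_2\Lambda^7\rho_n$. If $X\perp\!\!\!\perp Z\mid Y$, then with probability at least $1-2e^{-\Lambda}$,*

*(i) $S(X;Y,Z)\ge-\tau$;*

*(ii) $S(X;Y,Z)>\tau$ if $I(X;Y\mid Z)>\gamma_n$.*

**Theorem 6.** *For every separation system and every $e\in\mathcal E$, the random order of Section 4.2 satisfies $E\,\mathrm{cost}(e)\le C\log^2p$.*

Together with Propositions 2 and 4, these give the main upper bound.

**Theorem 7.** *For every tree-structured $P$, the estimate $\hat T$ based on $3n$ observations satisfies*
$$L(\hat T)\le C\,p\,\rho_n\log^9(npk/\delta)$$
*with probability at least $1-\delta$. On the same event, $\hat T=T^*$ if $g(P)>\gamma_n$.*

### 5.3 Optimal rates

**Theorem 8.** *Let $k\ge8$, $p\ge3$ and $n\ge1$. Let $\tilde T$ be any estimate based on $n$ observations, possibly randomized.*

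*(i) For some tree-structured $P$, we have $L(\tilde T)\ge c\,p\min(1,\rho_n)$ with probability at least $1/4$.*

*(ii) For some tree-structured $P$ with $g(P)\ge c\min(1,\rho_n)$, we have $\tilde T\ne T^*$ with probability at least $1/4$.*

Solving $\rho_n=\gamma$ for $n$ yields the sample complexity.

**Corollary 9.** *Let $k\ge8$, $p\ge3$ and $0<\gamma\le c$, and put*
$$N(k,\gamma)=\min\{(k/\gamma)^{4/3},\ k^{3/2}/\gamma\}.$$
*For each of the following tasks, the smallest sample size that guarantees success with probability $9/10$ lies between $cN(k,\gamma)$ and $CN(k,\gamma)\log^{12}(pk/\gamma)$:*

*(i) finding a tree with $L\le\epsilon$, where $\epsilon=p\gamma$, for all tree-structured $P$;*

*(ii) recovering $T^*$ for all tree-structured $P$ with $g(P)\ge\gamma$.*

A sharper analysis of the classical estimate could not give this rate.

**Proposition 10.** *If $k\ge C$ and $n\ge k^2$, there is a tree-structured $P$ for which the Chow–Liu tree has expected loss at least $c\,pk^2/n$.*

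## 6 Discussion

The exponent of the alphabet size is $4/3$ when the accuracy per edge is coarser than $k^{-1/2}$, and $3/2$ when it is finer. The function $N(k,\gamma)$ is also, up to logarithms, the cost of testing whether two distributions on $k^2$ points are equal or $\gamma$-apart in squared Hellinger distance (Diakonikolas and Kane, 2016). Learning the whole tree therefore costs about as much as one two-sample test on a pair of variables.

We have not optimized the logarithmic factors, and their exact order remains open. The guarantees also require $P$ to be tree-structured, because Proposition 2 relies on exact Markov chains. They do not cover the search for the best tree approximation to an arbitrary distribution.

## Supplementary Material

### S1 Proof of Proposition 2

By (a), every edge of the graph defining $\Pi_l$ joins two nodes in the same component of $T^*-l$. This gives the first condition of Definition 1.

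For the second, suppose $I(X_a;X_b\mid X_l)>\gamma$. Let $o$ be the vertex common to the three paths joining $a,b,l$. Then $o\ne l$. If $o\ne a$, then $o$ lies between $a$ and $l$, and $X_a$ is independent of $(X_b,X_l)$ given $X_o$. Hence
$$I(X_a;X_o\mid X_l)=I(X_a;X_o,X_b\mid X_l)\ge I(X_a;X_b\mid X_l)>\gamma,$$
so $(a,o,l)\in\mathcal R$. Thus $a$ is in the block of $o$. The same argument applies to $b$, so $a$ and $b$ share a block. ∎

### S2 Proof of Proposition 3

Let $a(v)=E\varphi\{\mathrm{Bin}(s-1,v)\}$ and $b(v)=\{1-(1-v)^s\}/s$. Differentiation gives
$$
a'(v)=E\frac{s-1}{1+\mathrm{Bin}(s-2,v)}=\frac{1-(1-v)^{s-1}}{v},\qquad b'(v)=1-va'(v).
$$
By Jensen's inequality, $a'(v)\ge1/\{2(s^{-1}+v)\}$. Since $q$ and $r$ both sum to one, the difference of expected scores equals
$$
\sum_x\int_{r(x)}^{q(x)}\{q(x)a'(v)+b'(v)\}\,dv=\sum_x\int_{r(x)}^{q(x)}\{q(x)-v\}a'(v)\,dv\ \ge\ V_s(q,r)/4.\qquad∎
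$$

### S3 Proof of Proposition 4

If $a\,|_l\,b$, then
$$I(X_a;X_b)\le I(X_a;X_l)+I(X_a;X_b\mid X_l)\le I(X_a;X_l)+\gamma.$$
So each arc decreases $I$ by at most $\gamma$, and $I(e)-I(f)\le2\gamma d(e,f)$. By (1), $L(T)\le2\gamma W(T^*,T)$.

Next suppose $e\in T^*$ is on the $T^*$-path joining the ends of $f$. By the first condition of Definition 1, the two ends of $f$ can be moved to those of $e$ using at most one arc each. Hence
$$d(f,e)\le1. \tag{3}$$

Identify each pair with its indicator vector in $\mathbb F_2^p$. Every spanning tree is then a basis of the subspace of vectors of even weight. For $f\in T$, write $f=\sum_{e\in T^*}G_{fe}e$. The matrix $G$ is invertible, and $G_{fe}=1$ exactly when $e$ is on the path joining the ends of $f$. A nonzero term of $\det G$ gives a bijection along which (3) holds, as in the exchange theorem of Brualdi (1969). Thus $W(T,T^*)\le p-1$, proving (i).

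For (ii), greediness means that each $e$ is spanned by the members $f\preceq e$ of $T$. Therefore $(G^{-1})_{ef}=0$ unless $f\preceq e$. Put $G'_{fe}=G_{fe}1\{f\preceq e\}$. For $e\preceq e'$ in $T^*$,
$$(G^{-1}G')_{ee'}=(G^{-1}G)_{ee'}=1\{e=e'\}.$$
So $G^{-1}G'$ is triangular with unit diagonal, and $G'$ is invertible. A nonzero term of $\det G'$ gives a bijection $\sigma:T^*\to T$ with $\sigma(e)\preceq e$ and $d\{\sigma(e),e\}\le1$. Hence $d\{e,\sigma(e)\}\le\mathrm{cost}(e)$.

For (iii), if $g(P)>\gamma$, no arc leaves an edge $e\in T^*$. Thus $d(e,f)=\infty$ for all $f\ne e$. ∎

### S4 Proof of Theorem 5

Write $\|\cdot\|$ for the $L^\Lambda$ norm. We use two lemmas.

**Lemma S1.** *Let $\xi_1,\dots,\xi_{3n}$ be independent and finite-valued. Let $g_i$ be a random function determined by $\xi_1,\dots,\xi_{i-1}$, and put $M_i=g_i(\xi_i)-\sum_x\Pr(\xi_i=x)g_i(x)$. Suppose*
$$\|g_i(x)\|\le b\ \text{ whenever }\Pr(\xi_i=x)>0,\qquad\sum_{i,x}\Pr(\xi_i=x)\|g_i(x)\|^2\le v.$$
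*Then $\|\sum_iM_i\|\le C(\sqrt{\Lambda v}+\Lambda b)$.*

*Proof.* For martingale differences and $\Lambda\ge2$, Theorem 4.1 of Pinelis (1994) states that
$$
\Big\|\sum_iM_i\Big\|\le C\sqrt\Lambda\,\Big\|\Big\{\sum_iE(M_i^2\mid\xi_1,\dots,\xi_{i-1})\Big\}^{1/2}\Big\|+C\Lambda\,\big\|\max_i|M_i|\big\|.
$$
The first norm on the right is at most $\sqrt v$, by Minkowski's inequality in $L^{\Lambda/2}$. The second is at most $2b(3n)^{1/\Lambda}\le Cb$. ∎

**Lemma S2.** *Let $s\ge2$, $j\in\{s-2,s-1\}$ and $B\sim\mathrm{Bin}(j,v)$. Then*
$$
\Big\|\frac1{1+B}\Big\|\le\frac{C\Lambda}{1+sv},\qquad
\Big\|\frac{(s-1)v}{1+B}-1\Big\|+\|\varphi(B)-\varphi(sv)\|\le\frac{C\Lambda^2}{\sqrt{1+sv}}.
$$

*Proof.* For an integer $m\ge1$, we have $(1+B)^{-m}\le m!/\{(B+1)\cdots(B+m)\}$. Summing against the binomial probabilities bounds the mean of the right side by $m!\{(j+1)v\}^{-m}$. Since also $(1+B)^{-1}\le1$, its $L^m$ norm is at most $Cm/(1+sv)$.

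By Bernstein's inequality, the $L^m$ norm of $B-sv$ is at most $Cm\sqrt{1+sv}$. Moreover $0\le\varphi'(t)\le2/(1+t)$, so
$$|\varphi(B)-\varphi(sv)|\le2|B-sv|\{(1+B)^{-1}+(1+sv)^{-1}\}.$$
Finally, $|(s-1)v-1-B|\le|B-sv|+2$. Apply the Cauchy–Schwarz inequality with $m=2\Lambda$. ∎

**Conditioning.** Let $\pi$ denote the law of $(Y,Z)$, along with its marginals and conditionals. Let $q_y$ and $r_z$ be the laws of $X$ given $Y=y$ and given $Z=z$. By the Markov assumption, $q_y$ is also the law of $X$ given $(y,z)$, and
$$r_z=\sum_y\pi(y\mid z)q_y. \tag{4}$$

By the Chernoff bound, with probability at least $1-2ke^{-2\Lambda}\ge1-e^{-\Lambda}$,
$$
n\pi(y)\le16\Lambda\max(|A_y|,1),\qquad n\pi(z)\le16\Lambda\max(|B_z|,1)\quad\text{for all }y,z. \tag{5}
$$
Condition on the $Y$-values of the first part and the $Z$-values of the second part, and assume (5). The entries of the lists $A_y$ and $B_z$ are now independent, with laws $q_y$ and $r_z$. All expectations and norms below are conditional.

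Write $s=s(y,z)$, and let $\sum'$ denote a sum restricted to $s\ge2$. From (5),
$$
n\sum\nolimits'\frac{\pi(y,z)}{s}\le32\Lambda k,\qquad n\,\pi\{s\le1\}\le32\Lambda k. \tag{6}
$$
Define
$$
\Delta=n\sum\nolimits'\pi(y,z)V_s(q_y,r_z),\qquad\Gamma=n\sum\nolimits'\pi(y,z)\min(1,k/s).
$$
Then $\Gamma\le32\Lambda\kappa^2$ by (6). Unbiasedness and Proposition 3 give $ES\ge\Delta/4$.

We apply Lemma S1 to the Doob martingale of $S$, revealing first the list entries and then the third part. In what follows, $q=q_y(x)$ and $r=r_z(x)$.

**Observations in the third part.** Here $g_i(x,y,z)=\hat\ell_s(x,A_y)-\hat\ell_s(x,B_z)$ if $s\ge2$, and it is zero otherwise. The second term of $\hat\ell_s$ lies in $[0,\min(1,k/s)]$. Since $s\le n$,
$$
|\varphi(sq)-\varphi(sr)|\le2\Big|\log\frac{1+sq}{1+sr}\Big|\le\frac{C\Lambda|q-r|}{s^{-1}+q+r}.
$$
To see the last inequality, consider separately whether the ratio lies in $[1/2,2]$. Averaging over subsets does not increase a norm, so Lemma S2 gives
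$$
\|g_i(x,y,z)\|\le C\Lambda^2\Big\{\frac1{\sqrt{1+sq}}+\frac1{\sqrt{1+sr}}+\frac{|q-r|}{s^{-1}+q+r}+\min(1,k/s)\Big\}\le C\Lambda^2.
$$

Now square, multiply by $q$ and sum over $x$. We have $\sum_xq/(1+sq)\le\min(1,k/s)$. If $q\le2r+s^{-1}$, then $q/(1+sr)\le\min(q,2/s)$. Otherwise $q\le8(q-r)^2/(s^{-1}+q+r)$. Consequently
$$\sum_xq\,\|g_i(x,y,z)\|^2\le C\Lambda^4\{V_s(q_y,r_z)+\min(1,k/s)\}.$$
The third part therefore contributes at most $C\Lambda^4(\Delta+\Gamma)$ to $v$.

**Entries of the lists.** Given all the lists, the mean of $S$ is
$$
F=n\sum\nolimits'\pi(y,z)\sum_{x'}q_y(x')\{\hat\ell_s(x',A_y)-\hat\ell_s(x',B_z)\}.
$$
Consider one entry of $B_z$, with value $x$, and put $m=|B_z|$. It belongs to a fraction $(s-1)/m$ of the subsets of size $s-1$, and to a fraction $s/m$ of those of size $s$. Using $\varphi(j+1)-\varphi(j)=1/(j+1)$, we find that $F$ equals a term not depending on this entry, minus
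$$
\tilde g(x)=\frac{n\pi(z)}m\sum_y\nolimits'\pi(y\mid z)\{(s-1)q\,\alpha+\beta-1\}.
$$
Here $\alpha$ is the average of $1/\{1+N_x(J)\}$ over $(s-2)$-subsets of the other entries. Likewise $\beta$ is the average of $1\{N_x(J)=0\}$ over their $(s-1)$-subsets. We take $g_i(x)$ to be the conditional mean of $-\tilde g(x)$ given the entries already revealed. Its norm is at most $\|\tilde g(x)\|$.

Decompose the expression in braces as
$$(s-1)(q-r)\alpha+\{(s-1)r\alpha-1\}+\beta.$$
Lemma S2 and the inequality $1\{B=0\}\le1/(1+B)$ yield
$$
\|g_i(x)\|\le C\Lambda^2\,\frac{n\pi(z)}m\sum_y\nolimits'\pi(y\mid z)\Big\{\frac{|q-r|}{s^{-1}+r}+\frac1{\sqrt{1+sr}}\Big\}.
$$
Only values with $r>0$ matter. By (4) the sum is at most $3$, and by (5) we have $n\pi(z)/m\le16\Lambda$. Hence $\|g_i(x)\|\le C\Lambda^3$.

Equation (4) also gives $\sum_y'\pi(y\mid z)(s^{-1}+q+r)/(s^{-1}+r)\le2$. By the Cauchy–Schwarz inequality,
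$$
r\Big\{\sum_y\nolimits'\pi(y\mid z)\frac{|q-r|}{s^{-1}+r}\Big\}^2\le2\sum_y\nolimits'\pi(y\mid z)\frac{(q-r)^2}{s^{-1}+q+r}.
$$
Applying Jensen's inequality to the remaining term, we obtain
$$
\sum_xr\|g_i(x)\|^2\le C\Lambda^4\Big\{\frac{n\pi(z)}m\Big\}^2\sum_y\nolimits'\pi(y\mid z)\{V_s(q_y,r_z)+\min(1,k/s)\}.
$$
Summing over the $m$ entries and over $z$, and using (5), gives at most $C\Lambda^5(\Delta+\Gamma)$. For an entry of $A_y$, the same calculation applies with the sum taken over $z$ and with $r$ replaced by $q$. The term in $q-r$ is then absent.

**Proof of (i).** Lemma S1 now gives $\|S-ES\|\le C\{\Lambda^3\sqrt{\Delta+\Gamma}+\Lambda^4\}$. By Markov's inequality, with conditional probability at least $1-e^{-\Lambda}$,
$$
S\ge\Delta/4-C\{\Lambda^3\sqrt{\Delta+\Gamma}+\Lambda^4\}\ge\Delta/8-\tau. \tag{7}
$$
The last step uses $C\Lambda^3\sqrt\Delta\le\Delta/8+2C^2\Lambda^6$, and it fixes $C_1$.

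**Proof of (ii).** Suppose (7) holds and $S\le\tau$. Then $\Delta\le16\tau$. Let
$$\Theta=\sum_{y,z}\pi(y,z)\sum_x\frac{(q-r)^2}{q+r},$$
with $0/0=0$, and let $\Theta'$ be the part of this sum with $s\ge2$. By the Cauchy–Schwarz inequality and (6),
$$
\Theta'^2\le\frac\Delta n\sum\nolimits'\pi(y,z)\sum_x\frac{(q-r)^2(s^{-1}+q+r)}{(q+r)^2}\le\frac\Delta n\Big(\Theta'+\frac{32\Lambda k^2}n\Big).
$$
Solving this inequality and using (6) again,
$$
\Theta\le\frac{\Delta+k\sqrt{32\Lambda\Delta}+64\Lambda k}n\le C\Lambda^6\rho_n.
$$

It remains to bound $I(X;Y\mid Z)=\sum\pi(y,z)\,\mathrm{KL}(q_y\|r_z)$. By (4), $q/r\le1/\pi(y,z)$. So the pairs with $\pi(y,z)<1/(nk^2)$ contribute at most $\log(nk^2)/n$ in total. For the other pairs, $t=q/r\le nk^2$, and
$$t\log t-t+1\le C\Lambda\,(t-1)^2/(t+1).$$
This follows by bounding the left side by $(t-1)^2$ for $t\le2$, and by $t\log t$ for $t>2$. Hence
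$$I(X;Y\mid Z)\le C\Lambda(\Theta+1/n)\le C_2\Lambda^7\rho_n,$$
which is the contrapositive of (ii). ∎

### S5 Proof of Theorem 6

Every split produces two nonempty groups. Say that $e$ is *hit* by a split if it is placed in the later group while some $f$ with $d(f,e)\le1$ is placed in the earlier group. By the triangle inequality, a split with $D=\infty$ hits no element.

Any $f$ in the definition of $\mathrm{cost}(e)$ either ends in the same terminal set as $e$ or is separated from $e$ by a hit. Therefore
$$\mathrm{cost}(e)\le2\log(M+1)+\sum D\,1\{e\text{ is hit}\},$$
where the sum is over the splits with finite $D$ of sets containing $e$.

Condition on the history before one such split. If $\omega=d(u,\cdot)$, a hit requires $\omega(f)\le R<\omega(e)\le\omega(f)+1$, so $R=\omega(e)-1$. If $\omega=d(\cdot,v)$, it requires $\omega(e)\le R<\omega(f)\le\omega(e)+1$, so $R=\omega(e)$. In both cases a hit requires a single value $R=j$, and $R>j$ puts $e$ in the ball.

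Let $\eta=\log(M+1)/(h+1)$, so that $\eta\le2\log(M+1)/D\le1$. Summing the geometric series gives, for $0\le j\le h$,
$$\Pr(R=j)=(\mathrm e^\eta-1)\{\Pr(R>j)+1/M\}.$$
Since $\mathrm e^\eta-1\le2\eta$,
$$D\Pr(e\text{ is hit})\le4\log(M+1)\{\Pr(e\text{ is in the ball})+1/M\}.$$
The element $e$ takes part in fewer than $M$ splits. It is in the ball at most $\log_2M$ times, because its group then shrinks by at least half. Summing over splits,
$$E\,\mathrm{cost}(e)\le2\log(M+1)+4\log(M+1)(\log_2M+1).\qquad∎$$

### S6 Proof of Theorem 7

If $b$ lies between $a$ and $l$, Theorem 5(ii) gives condition (b) of Proposition 2. If $l$ lies between $a$ and $b$, apply Theorem 5(i) to $(X_a,X_l,X_b)$ with the first two parts of the sample interchanged. That statistic equals $-S(X_a;X_b,X_l)$, so we get condition (a). Thus $\Pi$ is $\gamma_n$-accurate except with probability $4p^3e^{-\Lambda}\le\delta/2$.

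Fix such a $\Pi$. By Proposition 4(ii), Theorem 6 and Markov's inequality, each candidate satisfies $W(T^*,T_j)\le w:=Cp\log^2p$ with probability at least $1/2$. Except with probability $\delta/2$, some candidate $T_{j_0}$ does so.

By Proposition 4(i) and the triangle inequality, $W(T_i,T_{j_0})\le p+w$ for all $i$. The selection rule then gives $W(T_{j_0},\hat T)\le p+w$, whence $W(T^*,\hat T)\le p+2w$. Parts (i) and (iii) of Proposition 4 finish the proof. ∎

### S7 Proofs of Theorem 8 and Corollary 9

We hide informative cells among heavier uninformative ones. This device comes from lower bounds for two-sample testing (Batu et al., 2013; Diakonikolas and Kane, 2016).

**Three variables.** Let $U=(U_1,U_2)$ have a law $\mu$ on $\{1,\dots,\lfloor k/4\rfloor\}^2$. Some cells $u$ are *informative* and carry a sign $\sigma_u$. Let $\beta$ be their total probability.

Given $U$, draw signs $(A,B)$ as follows. In an uninformative cell they are independent and fair. In an informative cell, hypothesis $\mathcal H_Y$ sets $A=\sigma_U$ and makes $B$ fair, while $\mathcal H_Z$ interchanges these roles. With further independent fair signs $\xi,\eta,\zeta$, set
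$$X=(U_1,\xi,\zeta),\qquad Y=(U_2,\eta,\xi A),\qquad Z=(U_2,\eta,\xi B).$$
Each variable takes at most $k$ values.

Under $\mathcal H_Y$, the sign $\xi B$ is independent of $(X,Y)$, so $X-Y-Z$ is a Markov chain. With $H$ denoting entropy,
$$
I(X;Z)=I(U_1;U_2),\quad I(X;Y)=I(U_1;U_2)+\beta\log2,\quad I(Y;Z)=H(U_2)+\log2. \tag{8}
$$
Thus every other forest on these three nodes loses at least $\beta\log2$. The same holds under $\mathcal H_Z$ for the chain $X-Z-Y$.

**The prior.** Choose the hypothesis by a fair coin. Let
$$K=\lfloor k/4\rfloor^2-1,\qquad\alpha=\min(1,n/K)/40,\qquad\lambda=c_0(\alpha/K)^{1/4},$$
with $c_0\le1$ to be chosen. One fixed cell is uninformative and has weight $20n$. Each of the other $K$ cells is, independently with probability $\alpha$, uninformative with weight $1$. Otherwise it is informative, with weight $\lambda$ and a fair random sign. Let $\mu$ be proportional to the weights.

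By Markov's inequality, with probability at least $0.95$ at most $\min(K,n)/2$ of these $K$ cells are uninformative. Call such a draw *good*. Since $K\lambda\asymp n\rho_n$, a good draw has
$$\beta\ge\frac{K\lambda/2}{21n+K\lambda}\ge c\min(1,\rho_n). \tag{9}$$

**Indistinguishability.** First give each cell a Poisson number of observations of $(A,B)$, with mean equal to its weight. Under either hypothesis, the cells are independent after averaging over the prior. Under $\mathcal H_Y$, a given sequence of $j\ge1$ sign pairs in one of the $K$ cells has probability
$$
Q_Y=\frac{4^{-j}}{j!}\Big[\alpha e^{-1}+(1-\alpha)e^{-\lambda}\lambda^j2^{j-1}1\{A_1=\dots=A_j\}\Big].
$$
The probability $Q_Z$ is the same with $B$ in place of $A$. The two laws agree for $j\le1$. Therefore
$$
\sum(\sqrt{Q_Y}-\sqrt{Q_Z})^2\le\sum\frac{(Q_Y-Q_Z)^2}{Q_Y+Q_Z}\le\frac e{2\alpha}\sum_{j\ge2}\frac{(2\lambda^2)^j}{j!}\le\frac{C\lambda^4}\alpha.
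$$
Squared Hellinger distance is subadditive over independent cells, so its total is at most $Cc_0^4$. Choose $c_0$ to make the total variation distance at most $0.05$.

By Chebyshev's inequality applied to the fixed cell, the Poisson sample has at least $n$ points with probability at least $0.94$. On that event, given the parameters, its first $n$ points in random order are an i.i.d. sample of $(U,A,B)$. So the two mixtures for samples of size $n$ are within $0.05+2(0.06)<0.2$ in total variation. This also holds for $(X,Y,Z)$, which is generated from $(U,A,B)$ in the same way under both hypotheses.

Every test thus errs with probability at least $0.4$. With probability at least $0.35>1/3$, it errs and the draw is good.

**Proof of (i).** Take $\lfloor p/3\rfloor$ independent blocks with independently drawn parameters, and make any remaining variables constant. The joint law is tree-structured. Edges between blocks have weight zero, so (1) is a sum of nonnegative block losses.

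In each block, declare $\mathcal H_Y$ if $\tilde T$ contains both $\{X,Y\}$ and $\{Y,Z\}$, and declare $\mathcal H_Z$ otherwise. This is a test for which the other blocks are independent randomization. An error costs at least $\beta\log2$.

The fraction of blocks that are good and misclassified has mean at least $1/3$. It is therefore at least $1/9$ with probability at least $1/4$. Apply (9), and fix parameter values for which the probability is at least its prior average.

**Proof of (ii).** Use one block, and attach to $X$ a path of $p-3$ signs. The first is obtained from $\zeta$, and each later one from its predecessor, by an independent flip of probability $1/4$.

By data processing, the minimum defining $g(P)$ is attained on three consecutive nodes. By (8), the relevant conditional informations for the two edges inside the block are at least $\beta\log2$. For the other edges they are bounded below by an absolute constant. So good draws have $g(P)\ge c\min(1,\rho_n)$. The added variables carry no information about the hypothesis, and the testing bound applies as before. ∎

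**Proof of Corollary 9.** If $n=tN(k,\gamma)$, then $\rho_n\le\gamma t^{-3/4}$ for $t\ge1$, and $\rho_n\ge\gamma t^{-3/4}$ for $t\le1$. Take $t=C\log^{12}(pk/\gamma)$ in Theorem 7, and take $t$ below a small constant in Theorem 8. ∎

### S8 Proof of Proposition 10

Again use $\lfloor p/3\rfloor$ independent blocks. In each, let $\xi-Y-\zeta$ be a Markov chain of fair signs with successive correlations $\theta$ and $1/2$, where $\theta^2=c_1k^2/n$. Put $X=(\xi,U)$ and $Z=(\zeta,U')$, where $U,U'$ are independent and uniform on $\lfloor k/2\rfloor$ values, independently of the signs. Omitting the edge $\{X,Y\}$ costs at least
$$I(\xi;Y)-I(\xi;\zeta)\ge\theta^2/2-\theta^2/4.$$

Let $\hat I$ denote empirical mutual information. We compare the three empirical weights.

* $\hat I(X;Y)$ is at most the $\chi^2$ divergence of the empirical law of $(X,Y)$ from the uniform law. Its mean is therefore at most $\theta^2+2k/n$.
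* $\hat I(X;Z)\ge\hat I(U;U')$. The latter is the Kullback–Leibler divergence of the empirical joint law from uniform, minus two marginal divergences of mean at most $k/n$ each. The total variation distance of the empirical joint law from uniform has mean at least $ck/\sqrt n$, since every binomial cell count has mean at least $4$. Its variance is at most $1/n$, by bounded differences. For large $k$, Pinsker's inequality gives $\hat I(X;Z)\ge ck^2/n$ with probability at least $0.9$.
* $\hat I(Y;Z)\ge\hat I(Y;\zeta)\ge c$ with probability at least $0.9$, since $n\ge k^2$ is large.

For small $c_1$ and large $k$, the edge $\{X,Y\}$ is strictly the lightest in its triangle with probability at least $1/2$. No maximum spanning tree contains such an edge. Summing over the blocks proves the claim. ∎
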